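# A Two-Thirds Law for the Averaged Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

Freund and Schapire (1999) observed that averaging or voting the iterates of the perceptron lowers its test error, that further epochs lower it again, and that support vector machines still do better. Mistake bounds explain none of these effects. After $T$ examples from a distribution on $\mathbb R^d$ without a margin, they give error $O((d/T)^{1/3})$. We show that, for every isotropic log-concave distribution, the exponent $1/3$ is exact for the iterates, while their normalized average has the exact exponent $2/3$. The upper bound $O((d/T)^{2/3})$ also holds for the plain average, for multiclass problems, for constant-step SGD on the cross-entropy loss and, with Gaussian inputs, for the voted perceptron. It can fail when the density jumps across the decision boundary. Finally, $m$ reshuffled epochs over $n$ examples improve the bound by a factor $m^{-1/6}$, until it reaches the support vector machine rate $d/n$ up to logarithms.

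## 1 Introduction

We study the test error of the perceptron and of its averaged and voted versions. The inputs are drawn independently from a distribution on $\mathbb R^d$ that has no margin, such as a Gaussian, and are labeled by a homogeneous halfspace.

Freund and Schapire (1999) compared these classifiers experimentally and made three observations:

1. Voting and averaging beat the individual iterates.
2. The error keeps falling after the first epoch.
3. Support vector machines (SVMs) remain more accurate.

They posed the explanation of the third as an open problem, and noted that they had no theory for the second. Their analysis does not establish the first either, since it bounds the error of the vote by twice the error of a random iterate.

Without a margin, a random iterate has error about $(d/T)^{1/3}$ (Baum, 1990; Biehl and Riegler, 1994). The hard-margin SVM has expected error at most $d/(T+1)$, by the leave-one-out bound (Vapnik and Chervonenkis, 1974). Averaging became standard practice (Collins, 2002), but to our knowledge its place between these two rates was unknown.

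Our starting point is an idea of Ji et al. (2022), who studied the minimizer of the logistic risk under label noise. They used the identity $\ell(-z)-\ell(z)=z$, shared by the logistic and perceptron losses, and controlled the remaining term by Lipschitz continuity of the density. This improved an error of $\sqrt{\mathrm{OPT}}$ to $\widetilde O(\mathrm{OPT})$. We apply the same two ingredients to the expected update. They make it linear up to a second-order remainder, so averaging squares the error of the iterates.

**A $(d/T)^{1/3}$ lower bound for the iterates.** In Section 2, we show that the perceptron makes $\Theta(d^{1/3}T^{2/3})$ mistakes in expectation on every well-behaved distribution. Hence no bound proportional to the fraction of mistakes can improve the exponent $1/3$.

**A matching pair of $(d/T)^{2/3}$ bounds for averaging.** In Section 3, we prove that the average has error $O((d/T)^{2/3})$ when the density is Lipschitz across the decision boundary in an integrated sense. All isotropic log-concave distributions qualify. For the normalized average we prove a matching lower bound, which separates it from the SVM. We also give a well-behaved distribution, violating the Lipschitz condition, on which this average has error $\Omega((d/T)^{1/3})$.

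**A $(d/T)^{2/3}$ upper bound for voting.** In Section 4, we obtain the same rate for the voted perceptron with Gaussian inputs.

**An $\widetilde O(d/n)$ upper bound with multiple epochs.** In Section 5, we show that $m$ reshuffled epochs over $n$ examples give error $O((d/n)^{2/3}m^{-1/6})+\widetilde O(d/n)$ when $d\ge\ln n$.

Together these results prove all three observations for the averaged perceptron under log-concave inputs. The general lower bounds hold at some stopping time in every window $[cT,T]$. We do not treat kernels, which the original experiments used.

### 1.1 Related work

The exponent $1/3$ for the iterates also appears in the smoothed mistake bound of Block and Simchowitz (2022). The rate $1/T$ can be reached, up to logarithms, by tuning the step sizes (Barkai et al., 1994) or by changing the update (Dasgupta et al., 2009). Our subject is the classical algorithm, which has no parameters.

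Liu et al. (2026) derived a one-third law for the cross-entropy loss of softmax models. For Gaussian inputs in a high-dimensional limit, Kühn et al. (2026) found that the classification error of constant-step SGD also has exponent $1/3$, and that annealing moves this exponent toward $1/2$. Theorem 3.3 gives exponent $2/3$ with a constant step, in finite dimension and beyond Gaussian inputs.

We borrow several other ideas. Summing linearized updates is the method of Polyak and Juditsky (1992). Their theorem does not apply here, because our iterates diverge and the curvature vanishes. Lemma 2.4 adapts the argument of Novikoff (1962). The reduction to pairs of classes near a boundary appears in Kühn et al. (2026) and, with a related cancellation, in work on entropic transport (Altschuler et al., 2021).

### 1.2 Notation

There are $K$ classes. A classifier is a matrix $W\in\mathbb R^{K\times d}$ whose rows $w_k$ sum to zero. It predicts $\arg\max_k\langle w_k,x\rangle$, with ties broken by the smallest index, and $\mathcal R(W)$ is its zero-one risk. Matrices carry the Frobenius norm and inner product.

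The target $U$ has norm one and predicts $y^*(x)$. We write $\mathrm{OPT}:=\mathcal R(U)$, which is zero unless stated otherwise. We assume that the rows $u_k$ are distinct vertices of their convex hull, and that all its two-dimensional faces are triangles. This holds for $K=2$ and whenever the rows are affinely independent. We write $W^\perp$ for the component of $W$ orthogonal to $U$.

For $\tau>0$ let $\sigma_\tau(z):=\operatorname{softmax}(z/\tau)$, and let $\sigma_0(z)$ be the indicator vector of the predicted class. We study

$$W_0=0,\qquad W_{t+1}=W_t+G_t,\qquad G_t=\big(e_{y_t}-\sigma_\tau(W_tx_t)\big)x_t^\top .$$

For $\tau=0$ this is the perceptron. For $\tau>0$, the sequence $W_t/\tau$ is SGD on the cross-entropy loss with step size $1/\tau$. With the convention $0/0=0$, the *normalized average* is

$$\overline W_T:=\frac1T\sum_{t<T}\frac{W_t}{\|W_t\|}.$$

Put $D:=d+\tau$, assume $T\ge D$, and define

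$$\theta:=\Big(\frac DT\Big)^{1/3},\qquad \widehat W:=\frac{W}{\tau+\|W\|},\qquad \hat\tau:=\frac{\tau}{\tau+\|W\|},\qquad \rho:=\|\widehat W-U\|.$$

Note that $\hat\tau\le\rho\le2$. A subscript $t$ refers to $W_t$, and $\mathbb E_t$ conditions on the past. We also set

$$a_t:=\langle U,W_t\rangle,\qquad h_t:=\|W_t^\perp\|,\qquad M_t:=\sum_{s<t}(G_s-\mathbb E_sG_s).$$

For $K=2$ we use vectors $w,u,g$ in place of $W,U,G$, with $\|u\|=1$ and labels $\pm1$. The perceptron update is then $g=\mathbf 1_{\mathcal E}\,yx$, where $\mathcal E$ is the event of a mistake.

The constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on $K$, on $UU^\top$ and on the constant $B$ below. For two classes and isotropic log-concave inputs they are absolute.

## 2 An $\Omega((d/T)^{1/3})$ lower bound for the iterates

We use the following notion of a well-behaved distribution throughout.

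**Assumption 2.1.** For every subspace $S$ of dimension at most $3K$, the projection $x_S$ has a density $p_S$ with $p_S(x)\le Be^{-\|x\|/B}$ everywhere and $p_S(x)\ge1/B$ for $\|x\|\le1/B$.

**Theorem 2.2.** Under Assumption 2.1, let $\tau=0$, $d\ge2K$ and $T\ge Cd$. Then

$$\frac1T\sum_{t<T}\mathbb E\,\mathcal R(W_t)=\Theta(\theta).$$

Moreover, $\mathbb E\,\mathcal R(W_t)\gtrsim\theta$ for some $t\in[cT,T]$.

### 2.1 Proof of Theorem 2.2

We use three lemmas, which are also needed later. The first describes one update and is proved in Appendix A.

**Lemma 2.3.** Under Assumption 2.1, let $G$ be the update at $W$ on an example labeled by $y^*$.

1. $\|\mathbb EG\|\lesssim\rho$, $\ \mathbb E\langle W,G\rangle_+\lesssim\tau\rho$, and $\mathbb E\|G\|^j\lesssim d^{j/2}\rho$ for $j\in\{2,4\}$.
2. $\langle U,G\rangle\ge0$ always, and $\Pr(\langle U,G\rangle\ge c\rho)\ge c\rho$.
3. If $\tau=0$, then $W$ disagrees with $U$ with probability $\Theta(\rho)$. If also $\langle U,W\rangle\ge0$, then $\mathbb E\langle W,G\rangle\le-c\|W\|\rho^2$.

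The second lemma bounds the growth of the iterates. Its slack parameters will account for label noise and for reused examples.

**Lemma 2.4.** Let $\varepsilon_t,\nu\ge0$ be numbers, and put $\rho_t^+:=(\rho_t-\varepsilon_t)_+$ and $\bar\varepsilon:=\frac1T\sum_{t<T}\varepsilon_t$. Suppose that for all $t<T$,

$$\mathbb E\langle U,G_t\rangle\ge c\,\mathbb E(\rho_t^+)^2-C\nu,\qquad \mathbb E\big[\|G_t\|^2+\langle W_t,G_t\rangle_+\big]\lesssim D\big(\mathbb E\rho_t^++\varepsilon_t+\sqrt\nu\big).$$

Then, with $A:=\theta+\bar\varepsilon+\sqrt\nu$,

$$\mathbb E\sum_{t<T}(\rho_t^+)^2\lesssim TA^2,\qquad \mathbb E\max_{t\le T}\big(\|W_t\|^2+\|M_t\|^2\big)\lesssim T^2A^4 .$$

*Proof.* Let $X:=\frac1T\mathbb E\sum_t(\rho_t^+)^2$ and $Y:=\sqrt X+\bar\varepsilon+\sqrt\nu$. Expand $\|W_t+G_t\|^2$, and apply Doob's inequality to $M_t$. The second hypothesis then bounds the expected maximum by $O(TDY)=O(T^2\theta^3Y)$.

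The first hypothesis gives $TX\lesssim\mathbb E\|W_T\|+T\nu$. Hence $Y^2\lesssim\theta^{3/2}Y^{1/2}+\bar\varepsilon^2+\nu$, so $Y\lesssim A$. ∎

For fresh noiseless examples, Lemma 2.3 lets us take $\varepsilon_t=\nu=0$. Therefore

$$\mathbb E\sum_{t<T}\rho_t^2\lesssim T\theta^2,\qquad \mathbb E\sum_{t<T}\rho_t\lesssim T\theta,\qquad \mathbb E\max_{t\le T}\big(\|W_t\|^2+\|M_t\|^2\big)\lesssim T^2\theta^4. \tag{1}$$

The third lemma shows that the norm does grow this fast. The difficulty is that the perceptron almost stops updating when $W^\perp$ happens to be small. The proof is in Appendix B.

**Lemma 2.5.** Under Assumption 2.1, let $\tau=0$ and $d\ge2K$, and let $t_0$ be the first time with $W_t\ne0$. Then

$$\mathbb E\sum_{t_0\le t<T}\frac1{\|W_t\|}\lesssim\theta^{-2},\qquad \mathbb E\sum_{t<T}\frac1{D+\|W_t\|}\lesssim\theta^{-2}.$$

The second bound also holds when $\tau\ge d$.

We now prove the theorem. By Lemma 2.3, $\mathcal R(W_t)=\Theta(\rho_t)$, so (1) gives the upper bound.

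By Lemma 2.5 and Cauchy–Schwarz, $\frac1T\sum_t\mathbb E(d+\|W_t\|)\gtrsim T\theta^2=d/\theta$. Since $\theta$ is small, some $t<T$ has $\mathbb E\|W_t\|\gtrsim d/\theta$. On the other hand, Lemma 2.3 gives $\mathbb E\|W_t\|^2\lesssim d\,\mathbb E\sum_{s<T}\rho_s$. Thus

$$\mathbb E\sum_{t<T}\rho_t\gtrsim d/\theta^2=T\theta. \tag{2}$$

Finally, by (1) at horizon $cT$, the times $t<cT$ contribute at most half of this lower bound when $c$ is small. ∎

## 3 An $O((d/T)^{2/3})$ upper bound for averaging with a Lipschitz density

Write $u_{kl}:=(u_k-u_l)/\|u_k-u_l\|$. The next condition takes the role that radial Lipschitzness has in Ji et al. (2022).

**Assumption 3.1.** For all $k\ne l$, all subspaces $S\ni u_{kl}$ of dimension at most $3K$, and all $s\in\mathbb R$,

$$\int_{S\cap u_{kl}^\perp}(1+\|\xi\|)^4\,\big|p_S(\xi+su_{kl})-p_S(\xi)\big|\,d\xi\le B|s|.$$

Because it is integrated, this condition allows some discontinuous densities, such as uniform distributions on convex bodies. Appendix A proves the following.

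**Lemma 3.2.** Every isotropic log-concave distribution satisfies Assumptions 2.1 and 3.1, with $B$ depending only on $K$.

Our main result covers both kinds of average. For SGD with a constant step size of at least $1/d$, we have $\theta^2=\Theta((d/T)^{2/3})$, just as for the perceptron.

**Theorem 3.3.** Suppose Assumptions 2.1 and 3.1 hold.

1. For every $\tau\ge0$, and for arbitrary labels with $\mathrm{OPT}\le1/e$,
$$\mathbb E\,\mathcal R(\overline W_T)\lesssim\theta^2+\mathrm{OPT}\ln(1/\mathrm{OPT}),$$
where the last term is zero if $\mathrm{OPT}=0$.
2. Let $\mathrm{OPT}=0$. Suppose either $\tau=0$ and $d\ge2K$, or $\tau\ge d$. With probability $1-\delta$, the plain average satisfies $\mathcal R\big(\frac1T\sum_{t<T}W_t\big)\lesssim\theta^2/\delta^3$.

The exponent cannot be improved, and Assumption 3.1 cannot be dropped.

**Theorem 3.4.** Let $\tau=0$, $d\ge2K$ and $T\ge Cd$.

1. Under Assumptions 2.1 and 3.1, some $t\in[cT,T]$ has $\mathbb E\,\mathcal R(\overline W_t)\gtrsim\theta^2$. For two classes and standard Gaussian inputs, one can take $t=T$.
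2. For two classes, there is an isotropic distribution satisfying Assumption 2.1, independent of $T$, on which $\mathbb E\,\mathcal R(\overline W_T)\gtrsim\theta$.

The key step is the following linearization.

**Lemma 3.5.** Under Assumptions 2.1 and 3.1, there is a symmetric linear operator $H$ with $HU=0$ whose eigenvalues on $U^\perp$ lie in $[c,C]$. For every $W$ and every $\tau\ge0$, the noiseless update satisfies

$$\|\mathbb EG+H\widehat W\|\lesssim\rho^2 .$$

Part 2 of Theorem 3.3 and Theorem 3.4 are proved in Appendix C.

### 3.1 Proof of Theorem 3.3, part 1

Let $\widetilde W:=W/\|W\|$, so that $\widehat W=(1-\hat\tau)\widetilde W$. For $W\ne0$, the norm of $\widetilde W^\perp$ is the distance from $U$ to the line through $W$, which is at most $\rho$. Also $\|\widetilde W-U\|\le2\rho$. Hence

$$\|\widetilde W^\perp-\widehat W^\perp\|\le\rho^2,\qquad 0\le1-\langle U,\widetilde W\rangle\le2\rho^2, \tag{3}$$

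and both bounds are trivial for $W=0$.

We have $\sum_{t<T}\mathbb E_tG_t=W_T-M_T$. Since $H$ has a bounded inverse on $U^\perp$, (3) implies

$$T\|\overline W_T-U\|\lesssim\|W_T\|+\|M_T\|+\sum_{t<T}\rho_t^2+\sum_{t<T}\|\mathbb E_tG_t+H\widehat W_t\|. \tag{4}$$

Put $\nu:=\mathrm{OPT}\ln(1/\mathrm{OPT})$. Label noise adds $(e_y-e_{y^*})x^\top$ to the update. The mean of this term has norm $O(\nu)$: test it against a unit matrix $Z$, and split the expectation at $\|Zx\|=C\ln(1/\mathrm{OPT})$. Its second moment is $O(d\sqrt\nu)$ by Cauchy–Schwarz. Moreover, $\langle W,G\rangle\le K\tau$ for every label, by (9) in Appendix A.

Thus Lemma 2.4 applies with $\varepsilon_t=0$, and Lemma 3.5 gives $\|\mathbb E_tG_t+H\widehat W_t\|\lesssim\rho_t^2+\nu$. Every term on the right of (4) therefore has expectation $O(T(\theta^2+\nu))$. Finally, Lemma 2.3 gives $\mathcal R(\overline W_T)\le\mathrm{OPT}+C\|\overline W_T-U\|$. ∎

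### 3.2 Proof of Lemma 3.5

For a pair $k\ne l$, decompose $x=\xi_{kl}+s_{kl}u_{kl}$ with $\xi_{kl}\perp u_{kl}$. Let

$$F_{kl}:=\{\xi:\ \langle u_k,\xi\rangle=\langle u_l,\xi\rangle>\langle u_j,\xi\rangle\text{ for all }j\ne k,l\}$$

be the boundary between the two classes. Define

$$\langle Z,HZ'\rangle:=\sum_{k<l}\frac1{\|u_k-u_l\|}\int_{F_{kl}\cap S}\langle z_k-z_l,\xi\rangle\langle z'_k-z'_l,\xi\rangle\,p_S(\xi)\,d\xi,$$

where $S$ has dimension at most $3K$ and contains the rows of $U,Z,Z'$. By Assumption 3.1, each integral is a limit of normalized expectations over slabs $|s_{kl}|\le\epsilon$, so it does not depend on $S$. The operator is symmetric, $HU=0$ and $\|H\|\lesssim1$. The lower bound on $U^\perp$ follows from Lemma A.1.

We may assume that $\rho$ is below a small constant, since otherwise the claim follows from Lemma 2.3. Fix a unit matrix $Z$, let $S$ be the span of the rows of $U,W,Z$, and replace $x$ by $x_S$. Put

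$$\omega(s):=\min\{1,(\rho/|s|)^3\}.$$

Then $\int_{\mathbb R}|s|\,\omega(s)\,ds=3\rho^2$ and $\int_{\mathbb R^2}\omega(\|z\|)\,dz=3\pi\rho^2$.

**Reduction to pairs of classes.** Let $\psi(z):=1/(1+e^{-z/\hat\tau})$, read as a step function when $\hat\tau=0$. Define

$$r:=e_{y^*}-\sigma_\tau(Wx),\qquad r_{kl}:=\big(\mathbf 1\{s_{kl}>0\}-\psi(\langle\hat w_k-\hat w_l,x\rangle)\big)(e_k-e_l).$$

Almost everywhere $r_{kl}=r_{lk}$. Dropping the subscripts, we have $\langle\hat w_k-\hat w_l,x\rangle=\beta s+f(\xi)$, where

$$\beta=\|u_k-u_l\|+O(\rho),\qquad f(\xi)=\langle\hat w_k-\hat w_l,\xi\rangle,\qquad|f(\xi)|\le2\rho\|\xi\|.$$

If $|s|\ge C\rho(1+\|\xi\|)$, then $\|r_{kl}\|\lesssim e^{-c|s|/\rho}$. So in all cases

$$\|r_{kl}\|\lesssim(1+\|\xi_{kl}\|)^3\,\omega(s_{kl}). \tag{5}$$

Let $\gamma$ be the gap between the largest and third largest entries of $Ux$, with $\gamma=\infty$ if $K=2$. We claim that, almost everywhere,

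$$\Big\|r-\sum_{k<l}\mathbf 1\{\xi_{kl}\in F_{kl}\}\,r_{kl}\Big\|\lesssim(1+\|x\|)^3\,\omega(\gamma). \tag{6}$$

Let $k,l$ be the top two classes under $U$. By (8) in Appendix A, the other classes receive total weight $O((1+\|x\|)^3\omega(\gamma))$, so $r$ is this close to $r_{kl}$. Two discrepancies remain:

- If $\xi_{kl}\notin F_{kl}$, a third class is at least as good as $k$ at $\xi_{kl}$. Then $\gamma\le2|s_{kl}|$.
- If $\xi_{ij}\in F_{ij}$ for another pair, both $i$ and $j$ are within $2|s_{ij}|$ of the top at $x$. Then $\gamma\le2|s_{ij}|$.

In both cases (5) bounds the discrepancy, which proves (6).

No three rows of $U$ are collinear. Hence $\gamma$ is at least a constant times the norm of the projection of $x$ onto one of finitely many planes. The error in (6) therefore changes $\langle Z,\mathbb EG\rangle=\mathbb E\langle r,Zx\rangle$ by $O(\rho^2)$.

**One pair of classes.** The pair $k,l$ contributes

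$$\int_{F_{kl}\cap S}\int_{\mathbb R}\big(\mathbf 1\{s>0\}-\psi(\beta s+f(\xi))\big)\,\langle z_k-z_l,\xi+su_{kl}\rangle\,p_S(\xi+su_{kl})\,ds\,d\xi .$$

Delete $su_{kl}$ from the inner product, and then from the density. By (5) and the two assumptions, each deletion costs $O(\int|s|\,\omega(s)\,ds)=O(\rho^2)$.

Now let $\ell(z):=\hat\tau\ln(1+e^{-z/\hat\tau})$, or $\ell(z):=\max\{-z,0\}$ if $\hat\tau=0$. The remaining integral over $s$ is exactly linear in $f$:

$$\int_{\mathbb R}\big(\mathbf 1\{s>0\}-\psi(\beta s+f)\big)\,ds=\frac{\ell(f)-\ell(-f)}\beta=-\frac f\beta .$$

Replacing $\beta$ by $\|u_k-u_l\|$ costs another $O(\rho^2)$. Summing over pairs gives $\langle Z,\mathbb EG\rangle=-\langle Z,H\widehat W\rangle+O(\rho^2)$. ∎

## 4 An $O((d/T)^{2/3})$ upper bound for voting

The voted perceptron predicts the sign of $\sum_{t<T}\operatorname{sign}\langle w_t,x\rangle$, where zero vectors abstain. The vote is not linear in the iterates, so (4) does not apply. We show instead that the direction of $w_t^\perp$ decorrelates in about $T\theta^2$ steps.

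**Theorem 4.1.** Let $K=2$, $\tau=0$ and $d\ge5$, and let the inputs be standard Gaussian. With probability $1-\delta$, the voted perceptron has error $O(\theta^2/\delta^3)$.

### 4.1 Proof of Theorem 4.1

For $t\ge t_0$, let $v_t:=w_t^\perp/\|w_t^\perp\|$, and let $\varphi_t$ be the angle between $v_t$ and $v_{t+1}$. Define

$$q_t:=1-\tfrac14\sin^2\varphi_t,\qquad \Gamma:=\sum_{t_0\le t\le t'<T}\ \prod_{t\le j<t'}q_j .$$

The following estimate is proved in Appendix D.

**Lemma 4.2.** $\mathbb E\sqrt\Gamma\lesssim T\theta$.

Let $\mathcal F$ be generated by all the scalars $a_t,h_t,\varphi_t$. The law of a step is invariant under orthogonal maps fixing $u$ and $v_t$, and the law of the next scalars depends only on $(a_t,h_t)$. So, given $\mathcal F$, the vector $v_{t_0}$ is uniform on the unit sphere of $u^\perp$. Each later $v_{t+1}$ is uniform among the vectors at angle $\varphi_t$ from $v_t$.

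On spherical harmonics of degree $k$, such a step acts by the scalar $\mathbb E(\cos\varphi_t+iX\sin\varphi_t)^k$, where $X$ is a coordinate of a uniform unit vector in $\mathbb R^{d-2}$. This is the Funk–Hecke formula combined with Laplace's integral (Müller, 1966). For $k\ge1$, its modulus is at most

$$\mathbb E\sqrt{1-(1-X^2)\sin^2\varphi_t}\le q_t .$$

Hence, given $\mathcal F$ and a test point, the sum of the votes has variance at most $2\Gamma$.

We may assume $\theta^2\le c\delta^3$. By (1) and Lemma 4.2, there is an event in $\mathcal F$ of probability $1-\delta/2$ on which two things hold. First, $\sqrt\Gamma\le T\lambda$ with $\lambda:=C\theta/\delta\le1/2$. Second, at least half of the times have $\rho_t\le\lambda$, and hence $w_t\ne0$ and $h_t/a_t\le2\lambda$.

Write the test point as $su+\xi$ with $\xi\perp u$, and put $\tilde s:=|s|\sqrt d/\|\xi\|$. Multiplied by the true label, vote $t$ has conditional mean

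$$\Pr\big(|\langle v_t,\xi\rangle|<a_t|s|/h_t\big)\gtrsim\min\{1,a_t\tilde s/h_t\}.$$

On the above event, the sum therefore has mean at least $cT\min\{1,\tilde s/\lambda\}$. By Chebyshev's inequality, the vote is wrong or tied with probability at most $\min\{1,C\lambda^2(1+\lambda^2/\tilde s^2)\}$.

The variable $\tilde s$ has bounded density. Integrating over it, the expected error given $\mathcal F$ is $O(\lambda^2)$. Markov's inequality finishes the proof. ∎

## 5 An $\widetilde O(d/n)$ upper bound with multiple epochs

We now run the binary perceptron for $m$ epochs on one sample of size $n\ge\max\{d,3\}$. Each epoch uses a fresh uniformly random order, and $T=nm$. The first epoch is the process studied above.

**Theorem 5.1.** Under Assumptions 2.1 and 3.1, for every $m\ge1$,

$$\mathbb E\,\mathcal R(\overline W_{nm})\lesssim\Big(\frac{d+\ln n}n\Big)^{1/2}\Big(\frac d{nm}\Big)^{1/6}+\frac{d\ln^5n}n .$$

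Suppose the inputs are Gaussian and $\ln n\le d\ll n/\ln^{15}n$. By Theorem 3.4, a constant number of epochs then improves on the first epoch by any desired constant factor. After $(n/d)^2$ epochs, the error is $\widetilde O(d/n)$.

### 5.1 Proof of Theorem 5.1

Put $d':=d+\ln n$. We need a uniform deviation bound, proved in Appendix E.

**Lemma 5.2.** Let $\widehat{\mathbb E}$ denote the average over $n'\le n$ independent examples, and let $\varepsilon:=Cd\ln^4n/n'$. With probability $1-n^{-10}$, simultaneously for all $w$,

$$\widehat{\mathbb E}\langle u,g\rangle\gtrsim(\rho-\varepsilon)_+^2,\qquad \widehat{\mathbb E}\|g\|^2\lesssim d(\rho+\varepsilon),\qquad\|\widehat{\mathbb E}g-\mathbb Eg\|\lesssim\sqrt{\rho d'/n'}+\varepsilon .$$

Include the whole sample in the initial $\sigma$-field. Then $\mathbb E_t$ averages over the $n_t$ examples not yet used in the current epoch. Their indices are independent of the data, so Lemma 5.2 applies to them with $\varepsilon_t:=Cd\ln^4n/n_t$. By Cauchy–Schwarz, the failure event adds $O(dn^{-5})$ to the expectations in the last two bounds.

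Thus Lemma 2.4 holds with $\nu=n^{-10}$ and $\bar\varepsilon\lesssim d\ln^5n/n$. We may assume $\bar\varepsilon\le1$. Since $\rho_t^2\lesssim(\rho_t^+)^2+\varepsilon_t$, inequality (4) and Lemma 3.5 give

$$\mathbb E\|\overline W_T-U\|\lesssim\theta^2+\bar\varepsilon+\frac1T\,\mathbb E\sum_{t<T}\sqrt{\rho_t^+d'/n_t}. \tag{7}$$

By Hölder's inequality, the last term is at most

$$\Big(\frac1T\mathbb E\sum_t(\rho_t^+)^2\Big)^{1/4}\Big(\frac1n\sum_{j=1}^n(d'/j)^{2/3}\Big)^{3/4}\lesssim\sqrt{(\theta+\bar\varepsilon)\,d'/n}.$$

As $\theta^3\le d/n$, the right side of (7) is $O(\sqrt{\theta d'/n}+\bar\varepsilon)$. Lemma 2.3 converts this into the claimed risk bound. ∎

## 6 Open problems

Our analysis of voting uses rotational symmetry. Does the vote achieve $(d/T)^{2/3}$ for all isotropic log-concave inputs? We also have no matching lower bound for the vote, for the plain average, or for the factor $m^{-1/6}$.

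Theorem 5.1 needs reshuffling, and we do not know whether it holds when one fixed order is repeated. Finally, with kernels the operator $H$ is ill-conditioned. It would be interesting to determine how its spectrum changes the gain from averaging.

## A Technical lemmas

We use $F_{kl}$, $s_{kl}$, $\omega$ and $r$ as defined in Section 3.2.

The cone $F_{kl}$ is nonempty exactly when $kl$ is an edge of the convex hull of the rows of $U$. For each edge, fix a point of $F_{kl}$ that lies in the row space of $U$ and has norm at most $1/(2B)$. Choose a constant $b\le1/(4B)$ such that, within distance $2b$ of this point, all other classes are at least $b$ below the top. For a subspace $S$ containing the rows of $U$, let $\Delta_{kl}$ be the ball of radius $b$ around this point in $S\cap u_{kl}^\perp$.

**Lemma A.1.** Let $V\perp U$ have its rows in $S$, where $\dim S\le3K$. For some edge $kl$, we have $|\langle v_k-v_l,\xi\rangle|\ge c\|V\|$ on at least half of $\Delta_{kl}$.

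*Proof.* We follow the rigidity argument of Shephard (1963). Suppose $v_k-v_l=\lambda_{kl}(u_k-u_l)$ on every edge. Summing around a triangular face shows that its three multipliers agree. Any two edges are linked by a chain of two-dimensional faces, because the polytope and its vertex figures have connected graphs. So all multipliers agree. Then $V$ is a multiple of $U$, and hence $V=0$.

By compactness in dimension at most $3K$, some edge therefore has a component of $v_k-v_l$ orthogonal to $u_{kl}$ of norm at least $c\|V\|$. A linear function with such a gradient has magnitude at least $c'\|V\|$ on half of the ball. ∎

*Proof of Lemma 2.3.* Let $S$ contain the rows of $U$ and $W$. Put $z:=Wx$ and $\gamma_j:=\langle u_{y^*}-u_j,x\rangle$. Then $\langle\hat w_{y^*}-\hat w_j,x\rangle\ge\gamma_j-2\rho\|x_S\|$. Consider separately whether $\gamma_j\le4\rho(1+\|x_S\|)$ or not. Using $\hat\tau\le\rho$, we get for $j\ne y^*$

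$$\sigma_\tau(z)_j\le e^{-(z_{y^*}-z_j)_+/(2\tau)}\lesssim(1+\|x_S\|)^3\,\omega(\gamma_j). \tag{8}$$

For $\tau=0$, the middle term is read as $\mathbf 1\{z_j\ge z_{y^*}\}$. For any label $y$, the inequality $qe^{-q}\le e^{-q/2}$ gives

$$\langle W,G\rangle=\sum_j\sigma_\tau(z)_j(z_y-z_j)\le\tau\sum_{j\ne y}e^{-(z_y-z_j)_+/(2\tau)}. \tag{9}$$

It also follows from (8) that

$$\|r\|\lesssim(1+\|x_S\|)^3\sum_{k<l}\omega(s_{kl}). \tag{10}$$

Since $\int\omega=3\rho$, we obtain $\mathbb E[\|r\|\,\|x_S\|^j]\lesssim\rho$ for each fixed $j\ge0$. In the same way, (8) and (9) give $\mathbb E\langle W,G\rangle_+\lesssim\tau\rho$.

Adding the rows of a test matrix to $S$ bounds $\|\mathbb EG\|$. Adding one coordinate axis at a time, and using $\|x\|^j\le d^{j/2-1}\sum_i|x_i|^j$, bounds the moments of $G$. This proves part 1 and the upper bound on the disagreement in part 3.

For part 2, note that $\langle U,G\rangle=\sum_j\sigma_\tau(z)_j\gamma_j\ge0$. Assume $\rho>0$, and fix small constants $c_1\ll c_0$. Consider the points $\xi\pm su_{kl}$ with $\xi\in\Delta_{kl}$ and $s\in[c_1\rho,2c_1\rho]$. At these points every wrong class has $\gamma_j\gtrsim\rho$, and the density is at least $1/B$. It suffices to find an edge such that, for half of the $\xi$, one of the two signs gives $\sigma_\tau(z)_{y^*}\le1-c$.

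This is clear if $W=0$. Otherwise, with $\beta:=\langle\hat w_k-\hat w_l,u_{kl}\rangle$ and $f(\xi):=\langle\hat w_k-\hat w_l,\xi\rangle$, one sign gives the true class a normalized lead of $\beta s-|f(\xi)|$ over its neighbor. There are three cases.

- If $\|\widehat W^\perp\|\ge c_0\rho$, Lemma A.1 makes the lead at most $-c\rho$.
- If $\hat\tau\ge c_0\rho$, the lead is at most $4c_1\rho\le\hat\tau$.
- Otherwise $|\langle U,\widehat W\rangle|\ge1-2c_0\rho$. A positive sign would give $\rho\le3c_0\rho$, which is false. So $\langle U,\widehat W\rangle\le-1/2$, hence $\beta<0$ and the lead is negative.

This proves part 2 and the lower bound on the disagreement. Finally, let $\tau=0$, $W\ne0$ and $\langle U,W\rangle\ge0$. Then $\|\widehat W^\perp\|\ge\rho/\sqrt2$, so the first case applies. Since $\langle W,G\rangle\le0$ always, we get $\mathbb E\langle W,G\rangle\le-c\|W\|\rho^2$. ∎

*Proof of Lemma 3.2.* Projections preserve isotropy and log-concavity. In bounded dimension, an isotropic log-concave density is at least $c$ on the ball of radius $1/9$, and at most $Ce^{-c\|x\|}$ everywhere (see Balcan and Long, 2013). This gives Assumption 2.1, and also Assumption 3.1 for $|s|\ge1/40$.

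For $0<|s|<1/40$, let $\lambda:=20|s|$ and $p_t(\xi):=p_S(\xi+tu_{kl})$. Let $t,t'\in\{0,s\}$. The point $(1-\lambda)\xi+t'u_{kl}$ is a convex combination of $\xi+tu_{kl}$, with weight $1-\lambda$, and a point of norm at most $1/10$. Log-concavity therefore gives

$$\max\{p_0(\xi),p_s(\xi)\}\le(1+C\lambda)\,p_{t'}((1-\lambda)\xi).$$

Integrate against $(1+\|\xi\|)^4$ and change variables on the right. This shows that $\max\{p_0,p_s\}-p_{t'}$ has weighted integral $O(\lambda)$. Adding the two choices of $t'$ proves the claim. ∎

## B Omitted proofs from Section 2

*Proof of Lemma 2.5.* If $\tau\ge d$, then $1/(D+\|W\|)\le\hat\tau/\tau\le2\rho/D$, and (1) applies.

Now let $\tau=0$. The sequence $a_t$ is nonnegative and nondecreasing. So for $W\ne0$,

$$h/\|W\|\le\rho\le\sqrt2\,h/\|W\|.$$

Let $\Pi$ project onto the orthogonal complement of the rows of $U$ and $W$. Its rank $d_0$ is at least $\max\{2,d/K\}$. Put $\zeta:=\|G\Pi\|$ and $\alpha:=\langle W^\perp/h,G\rangle$. On a mistake, $\zeta=\sqrt2\,\|\Pi x\|$, and the next value $h'$ of $h$ satisfies

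$$h'^2\ge(h+\alpha)^2+\zeta^2.$$

By (10), $\mathbb E|\alpha|+\mathbb E\alpha^2\lesssim\rho$. We claim also that

$$\mathbb E\big[\mathbf 1_{\mathcal E}(1+\alpha^2)/\zeta\big]\lesssim\rho/\sqrt d. \tag{11}$$

For a fixed plane $L$ in the range of $\Pi$, (10) and Assumption 2.1 give $\mathbb E[\mathbf 1_{\mathcal E}(1+\alpha^2)/\|x_L\|]\lesssim\rho$, because $1/\|x_L\|$ is locally integrable in the plane. For a uniformly random $L$, Jensen's inequality gives $1/\|\Pi x\|\le\sqrt{2/d_0}\;\mathbb E_L[1/\|x_L\|]$. This proves (11). In particular, $h_t>0$ almost surely for $t\ge t_0$. By Markov's inequality and Lemma 2.3,

$$\Pr(\mathcal E,\ \zeta\ge c\sqrt d)\gtrsim\rho. \tag{12}$$

Let $\Delta$ denote a one-step increment. For $W\ne0$ we have

$$\mathbb E\Delta h\ge\frac{c\rho d}{h+\sqrt d}-C\rho,\qquad \mathbb E\Delta\frac1h\le\min\Big\{\frac{C\rho}{\sqrt d}-\frac{c\rho}h,\ \frac{C\rho}{h^2}\Big\}. \tag{13}$$

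The first bound follows from (12) and $h'-h\ge\zeta^2/(2h+\zeta)-|\alpha|$. The first term of the minimum follows from (11). For the second term, $\Delta(1/h)$ is at most $2|\alpha|/h^2$ when $|\alpha|\le h/2$, and at most $4\alpha^2/(h^2\zeta)$ otherwise.

Define $\Phi:=1/h-h/d$, with $\Phi:=0$ at $W=0$. Use the first term of the minimum when $h\le c_1\sqrt d$, for a small constant $c_1$, and the second term otherwise. In both cases,

$$\mathbb E\Delta\Phi\le-c\rho/h+C\rho/d\le-c/\|W\|+C\rho/d .$$

At $W=0$, (11) gives $\mathbb E\Delta\Phi\lesssim1$. A mistake then has constant probability, so $\mathbb Et_0\lesssim1$. Summing over time and using (1),

$$\mathbb E\sum_{t_0\le t<T}\frac1{\|W_t\|}\lesssim1+\frac{\mathbb E\|W_T\|}d+\frac1d\,\mathbb E\sum_{t<T}\rho_t\lesssim\theta^{-2}.$$

The second bound follows from this and $\mathbb Et_0\lesssim1$. ∎

We record one more estimate in the same setting. Since $h\alpha=\langle W,G\rangle-a\langle U,G\rangle$, Lemma 2.3 gives

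$$\mathbb E\Delta(h^2)\le\rho(Cd-ch),\qquad \mathbb E\big(\Delta(h^2)\big)^2\lesssim\rho(h^2+d^2). \tag{14}$$

Thus $\mathbb E\Delta(h^4)\le\rho(Cdh^2+Cd^2-ch^3)\lesssim d^3\rho$. By (1), for $t\le T$,

$$\mathbb Eh_t\lesssim(d^3T\theta)^{1/4}=T\theta^{5/2}. \tag{15}$$

## C Omitted proofs from Section 3

*Proof of Theorem 3.3, part 2.* Let

$$Q:=D+\max_{t\le T}\|W_t\|+\max_{t\le T}\|M_t\|+\sum_{t<T}\rho_t^2 .$$

By (1), $\mathbb EQ\lesssim T\theta^2$. We have $|\tau+\|W_t\|-a_t|\le Q\rho_t$ and $\|H\widehat W_t\|\lesssim\rho_t$. So Lemma 3.5 gives

$$HW_t=-a_t\,\mathbb E_tG_t+O(Q\rho_t^2).$$

The partial sums of $\mathbb E_tG_t$ have norm at most $Q$, and $a_t$ is nondecreasing in $[0,Q]$. Summation by parts yields $\|\sum_tW_t^\perp\|\lesssim Q^2$. By (3), we also have $\sum_ta_t\ge\sum_t\|W_t\|-2Q^2$.

By Markov's inequality, Lemma 2.5 and Cauchy–Schwarz, with probability $1-\delta$,

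$$Q\lesssim T\theta^2/\delta,\qquad \sum_t\|W_t\|\ge T^2\theta^2(c\delta-\theta).$$

We may assume that $\theta^2/\delta^3$ is below a small constant. Then $\sum_ta_t\gtrsim\delta T^2\theta^2$. The angle between $\sum_tW_t$ and $U$ is therefore $O(\theta^2/\delta^3)$, and Lemma 2.3 applies. ∎

*Proof of Theorem 3.4, part 1.* Put $R:=T\theta^2=d/\theta$. For a constant $J$ to be chosen, let $t_j:=\lfloor jT/J\rfloor$ for $j\ge1$. Let $N_j$ be the increment of $M^\perp$ over the $j$-th block, which ends at $t_j$.

By (12), the conditional variance of $G_t^\perp$ is at least $cd\rho_t-C\rho_t^2$. So (1) and (2) give $\sum_j\mathbb E\|N_j\|^2\gtrsim R^2$.

Martingale differences $X_t$ in a Euclidean space satisfy the Burkholder–Rosenthal inequality (Pinelis, 1994):

$$\mathbb E\Big\|\sum_tX_t\Big\|^4\lesssim\mathbb E\Big(\sum_t\mathbb E_t\|X_t\|^2\Big)^2+\sum_t\mathbb E\|X_t\|^4 .$$

Apply it in each block, together with Lemma 2.3 and Cauchy–Schwarz. When $\theta^2\le1/J$,

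$$\sum_j\mathbb E\|N_j\|^4\lesssim\frac{d^2T}J\,\mathbb E\sum_t\rho_t^2+d^2\,\mathbb E\sum_t\rho_t\lesssim\frac{R^4}J .$$

Hölder's inequality now gives $\sum_j\mathbb E\|N_j\|\gtrsim\sqrt J\,R$.

By Lemma 3.5, the increment of $tH\overline W_t$ over block $j$ equals $N_j$ minus the increment of $W^\perp$, up to $O(\sum\rho_t^2)$ summed over that block. Using (1) and (15),

$$2J\max_j\mathbb E\|t_jH\overline W_{t_j}\|\ge\big(c\sqrt J-CJ\sqrt\theta-C\big)R .$$

Choose $J$ large, and then $\theta$ small. Some $j$ has $\mathbb E\|\overline W_{t_j}^\perp\|\gtrsim R/T=\theta^2$. Since $\|\overline W_t\|\le1$, Lemma 2.3 gives $\mathcal R(\overline W_t)\gtrsim\|\overline W_t^\perp\|$, which proves the claim.

For two classes and Gaussian inputs, the expected update is exactly

$$\mathbb E_{\mathcal N}\,g=(u-\hat w)/\sqrt{2\pi}. \tag{16}$$

The remainder $O(\sum\rho_t^2)$ is then absent, so $J=1$ suffices. ∎

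*Proof of Theorem 3.4, part 2.* As in the construction of Ji et al. (2022), we skew the mass along the boundary and restore isotropy elsewhere. Fix a unit vector $u'\perp u$, and write $s:=\langle u,x\rangle$ and $s':=\langle u',x\rangle$. With $s_0:=\sqrt{2\ln2}$, multiply the standard Gaussian density by

$$1+\tfrac12\operatorname{sign}(ss')\big(1-2\cdot\mathbf 1\{|s|>s_0\}\big).$$

The perturbation is odd in each of $s$ and $s'$. Among moments of order at most two, it can change only $\mathbb E[ss']$, and the choice of $s_0$ keeps this zero. The factor lies in $[1/2,3/2]$, so Assumption 2.1 holds.

By (16),

$$\mathbb E\langle u',g\rangle=-\frac{\langle u',\hat w\rangle}{\sqrt{2\pi}}+\tfrac12\,\mathbb E_{\mathcal N}\big[\mathbf 1_{\mathcal E}|s'|\big]-\mathbb E_{\mathcal N}\big[\mathbf 1_{\mathcal E}|s'|\,\mathbf 1\{|s|>s_0\}\big].$$

By (10), the last term is $O(\rho^3)$, and $\Pr_{\mathcal N}(\mathcal E,|s'|\le c_1)\lesssim c_1\rho$. Taking $c_1$ small shows that the middle term is at least $c\rho$.

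Sum over $t$ and use (1) and (2), which need only Assumption 2.1. This gives $\mathbb E\langle u',\overline w_T\rangle\ge c\theta-C\theta^2$, and Lemma 2.3 finishes the proof. ∎

## D Omitted proofs from Section 4

*Proof of Lemma 4.2.* Here $h=\|w^\perp\|$, and $\alpha,\Pi$ are as in Appendix B. Let $\Psi:=\Lambda+1/h+h/d$ for a large constant $\Lambda$. We claim that, for $t\ge t_0$,

$$\mathbb E_t[q_t\Psi_{t+1}]\le\Psi_t-c/\|w_t\|. \tag{17}$$

Note that $q_t\Psi_{t+1}\le\Psi_{t+1}-\frac\Lambda4\sin^2\varphi_t$. On a mistake,

$$\sin^2\varphi=\frac{\|\Pi x\|^2}{(h+\alpha)^2+\|\Pi x\|^2}.$$

The Gaussian vector $\Pi x$ is independent of $(\mathcal E,\alpha)$, and $\mathbb E[\alpha^2\mid\mathcal E]\lesssim1$. Hence

$$\|w\|\,\mathbb E\sin^2\varphi\gtrsim\min\{h,d/h\}.$$

We also have $\Delta h\le\Delta(h^2)/(2h)$ and $\mathbb E\Delta h\le\mathbb E\|g\|\lesssim\sqrt d\,\rho$. With (13) and (14), these give

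$$\|w\|\,\mathbb E\Delta\frac hd\le\min\Big\{\frac{Ch}{\sqrt d},\ C-\frac{ch}d\Big\},\qquad \|w\|\,\mathbb E\Delta\frac1h\le\min\Big\{\frac{Ch}{\sqrt d}-c,\ \frac Ch\Big\}.$$

The sum of these two drifts is at most $-c$ when $h\le c_1\sqrt d$ or $h\ge C_1d$, for suitable constants. In between, the sum is bounded above and $\min\{h,d/h\}\gtrsim1$. A large enough $\Lambda$ therefore gives (17).

Let $\Gamma'$ be the sum defining $\Gamma$, with each term divided by $\|w_t\|\|w_{t'}\|$. Iterating (17) from each starting time $t$ gives

$$\mathbb E\Gamma'\lesssim\mathbb E\sum_{t_0\le t<T}\frac{\Psi_t}{\|w_t\|}\lesssim\mathbb E\sum_{t_0\le t<T}\Big(\frac1{\|w_t\|}+\frac{\rho_t}d+\frac{\rho_t}{h_t^2}\Big).$$

The first two sums are $O(\theta^{-2})$ by Lemma 2.5 and (1). For the third, $\mathbb E\|\Pi x\|^{-2}\le1/(d-4)$ implies

$$\mathbb E\Delta(h^{-2})\le\Pr(\mathcal E)\Big(\frac1{d-4}-\frac1{h^2}\Big),\qquad \mathbb E\,h_{t_0}^{-2}\le1.$$

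Summing gives $\mathbb E\sum_t\rho_t/h_t^2\lesssim1+T\theta/d\lesssim\theta^{-2}$.

Finally, $\sqrt\Gamma\le\max_t\|w_t\|\,\sqrt{\Gamma'}$. By Cauchy–Schwarz and (1), $\mathbb E\sqrt\Gamma\lesssim T\theta^2\cdot\theta^{-1}$. ∎

## E Omitted proofs from Section 5

*Proof of Lemma 5.2.* Except with probability $n^{-10}/2$, all sample points satisfy $\|x\|^2\le Cd\ln^2n$. Let $\mathcal E_w$ be the mistake set of $w$. Fix a dyadic radius $\kappa\in[1/n,2]$ and one of the following weights $\chi$:

- $\chi=y\langle z,x\rangle$, for $z$ in a $\frac12$-net of the unit sphere of size at most $5^d$;
- $\chi=\min\{\|x\|^2/d,\ C\ln^2n\}$;
- $\chi=\mathbf 1\{|\langle u,x\rangle|\ge c\kappa\}$.

For unit vectors $w,w'$, the set $\mathcal E_w\triangle\mathcal E_{w'}$ is a double wedge of angle $O(\|w-w'\|)$. The radial density bound in Assumption 2.1 gives, for all $k\ge2$,

$$\mathbb E\big[\mathbf 1_{\mathcal E_w\triangle\mathcal E_{w'}}|\chi|^k\big]\le C\|w-w'\|\,k!\,(C\ln^2n)^{k-2}.$$

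By Bernstein's inequality, with probability $1-2e^{-\lambda}$,

$$\big|(\widehat{\mathbb E}-\mathbb E)\big[(\mathbf 1_{\mathcal E_w}-\mathbf 1_{\mathcal E_{w'}})\chi\big]\big|\lesssim\sqrt{\|w-w'\|\lambda/n'}+\lambda\ln^2n/n' .$$

Take nets of the cap $\|w-u\|\le\kappa$ at scales $\kappa2^{-j}$, of size at most $(3\cdot2^j)^d$. Start from $\{u\}$, and stop at scale $n^{-3}$, after $O(\ln n)$ levels. Apply the last bound to all links at level $j$ with $\lambda=C(jd+d')$. Summing over levels, every $w'$ in the last net satisfies

$$\big|(\widehat{\mathbb E}-\mathbb E)[\mathbf 1_{\mathcal E_{w'}}\chi]\big|\lesssim\sqrt{\kappa d'/n'}+d\ln^4n/n'. \tag{18}$$

If $\|w-w'\|\le n^{-3}$, the two population means differ by $O(n^{-3})$. On the sample, the two mistake sets differ only within the slab $|\langle w',x\rangle|\le Cn^{-2}$. The weight $|\chi|$ restricted to this slab has mean $O(1/n)$, and satisfies the same moment condition with $1/n$ in place of $\|w-w'\|$. Another application of Bernstein's inequality over the last net extends (18) to the whole cap. The single vector $w=0$ needs only Bernstein's inequality.

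Our choice of $\lambda$ allows a union bound over all weights, radii and levels. For a given $w$, use the smallest dyadic $\kappa\ge\max\{\rho,1/n\}$. The first family of weights then bounds $\|\widehat{\mathbb E}g-\mathbb Eg\|$. The second, with Lemma 2.3, bounds $\widehat{\mathbb E}\|g\|^2$.

For the remaining claim, suppose $\rho\ge\varepsilon$ and use the third weight. Lemma 2.3 gives $\mathbb E[\mathbf 1_{\mathcal E_w}\chi]\gtrsim\rho$. The deviation (18) is at most half of this if the constant in $\varepsilon$ is large. Hence $\widehat{\mathbb E}\langle u,g\rangle\gtrsim\rho^2$. If $\rho<\varepsilon$, the claim holds because $\langle u,g\rangle\ge0$. ∎
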